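# Sharp convergence orders of the space decomposition algorithm for maximum eigenvalue functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the conceptual $\mathcal{VU}$-algorithm, with the $\mathcal U$-Hessian taken at the solution, minimizes the largest eigenvalue of a $C^3$ matrix convex mapping. We assume that zero lies in the relative interior of the subdifferential and that the $\mathcal U$-Hessian exists and is positive definite. Under these hypotheses the local convergence is known to be superlinear. We prove that the worst-case R-order is exactly $2$, $\sqrt3$ or $3/2$. The value is decided by the dimension of $\mathcal U$, the multiplicity of the eigenvalue and the number of dimensions by which transversality fails. For every rational $\kappa\in[3/2,2]$ we also construct an affine mapping on which the order is exactly $\kappa$ from almost every starting point near the solution. On another affine example, evaluating the Hessian at the current iterate sends almost every nearby starting point out of a fixed ball.

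**Keywords** Nonsmooth optimization · Eigenvalue optimization · Matrix-convex · $\mathcal{VU}$-decomposition · $\mathcal U$-Lagrangian · Transversality · Order of convergence

**Mathematics Subject Classification** 15A18 · 49J52 · 65K10 · 90C22 · 90C25

## 1 Introduction

Minimizing the largest eigenvalue of a symmetric matrix is a basic problem in control, structural design and combinatorial optimization (Lewis and Overton 1996). This eigenvalue is often multiple at a solution, so the objective is nonsmooth where fast convergence is wanted. We consider the model

$$(P)\qquad \min_{x\in R^m} f(x):=\lambda_1(A(x)),$$

where $A:R^m\to S_n$ is of class $C^3$ and matrix convex, that is, convex for the Löwner order.

Lemaréchal et al. (2000) split the space at a solution $\bar x$ into a subspace $\mathcal V$ that carries the nonsmoothness and its orthogonal complement $\mathcal U$. Their conceptual algorithm alternates a minimization along $\mathcal V$ with a Newton step along $\mathcal U$. They proved that

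$$\|x^{k+1}-\bar x\|=o(\|x^k-\bar x\|) \tag{1.1}$$

if $0\in\mathrm{ri}\,\partial f(\bar x)$ and a positive definite $\mathcal U$-Hessian exists. Huang et al. (2017, Algorithm 4.1 and Theorem 4.4) developed this scheme for $(P)$ and obtained (1.1) under the same two hypotheses. They compute the $\mathcal U$-Hessian under a transversality condition, but their convergence proof does not use that condition.

Quadratic convergence of related methods is known under transversality or partial smoothness (Shapiro and Fan 1995; Oustry 1999; Miller and Malick 2005). The superlinear rate of the implementable method of Mifflin and Sagastizábal (2005) and the recent $\mathcal U$-Hessian formulas of Liu (2026) also rest on a smooth manifold through the solution. Certain primal-dual Newton methods converge quadratically under weaker qualifications (Yamakawa 2022; Feng et al. 2024). The exponent $3/2$ occurs in upper estimates for methods that minimize a second-order model under quadratic growth (Anitescu 2002; Gebken and Ulbrich 2026, Lemma 3.2). For the space decomposition algorithm on $(P)$ under the two hypotheses alone, we know of no improvement of (1.1) and of no lower bound.

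The goal of this work is to find how far (1.1) can be improved. Let $r$ be the multiplicity of $\lambda_1(A(\bar x))$, let $d=\dim\mathcal U\ge1$, and define the *transversality defect*

$$\delta:=\tfrac12r(r+1)-1-\dim\mathcal V .$$

Transversality means $\delta=0$. Put $\nu:=\min\{\delta,r-1\}$ if $d\ge2$, and $\nu:=0$ if $d=1$. Under the two hypotheses, we prove that the worst-case orders for every possible triple $(d,r,\delta)$ are as follows.

| | $\nu=0$ | $\nu=1$ | $\nu\ge2$ |
|---|---|---|---|
| Q-order | $2$ | $3/2$ | $3/2$ |
| R-order | $2$ | $\sqrt3$ | $3/2$ |

**Table 1** Worst-case orders of the space decomposition algorithm

The examples that establish Table 1 use special runs. Our second result shows that the loss of order can also be typical. There is an affine mapping, satisfying both hypotheses, for which the order is exactly $3/2$ from almost every starting point near $\bar x$, whatever choices the algorithm makes. The same holds for every rational order in $[3/2,2]$. These lower bounds concern the space decomposition algorithm, and they do not exclude faster methods of other kinds.

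Section 2 states the assumptions and the algorithm. Section 3 proves the upper estimates for the error, and Sect. 4 shows that they are attained. Section 5 constructs the affine examples as exact penalty functions of linear matrix inequality problems. Section 6 concludes.

We write $S_n$ for the real symmetric $n\times n$ matrices with the trace inner product, and $\Delta_r:=\{Z\in S_r: Z\succeq0,\ \mathrm{tr}Z=1\}$. All norms are Euclidean, a star denotes an adjoint, and $\mathrm{ri}$ is the relative interior. The relation $\alpha_k\asymp\beta_k$ means that $\alpha_k/\beta_k$ stays between two positive constants. "Almost every" refers to Lebesgue measure.

## 2 Preparation and preliminary results

### 2.1 The $\mathcal{VU}$-decomposition and the algorithm

We translate $x$ and subtract a multiple of the identity from $A$, so that $\bar x=0$ and $f(0)=0$. The function $f$ is convex. Let $\mathcal V$ be the subspace parallel to the affine hull of $\partial f(0)$, and let $\mathcal U=\mathcal V^\perp$. We write $x=u+v$ with $u\in\mathcal U$ and $v\in\mathcal V$.

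**Assumption 2.1** $0\in\mathrm{ri}\,\partial f(0)$.

Then $\partial f(0)$ contains a ball of $\mathcal V$ centered at $0$, of some radius $\eta>0$. Hence

$$f(u+v)\ge\eta\|v\|. \tag{2.1}$$

The $\mathcal U$-Lagrangian and its set of minimizers,

$$L(u):=\min_{v\in\mathcal V}f(u+v),\qquad w(u):=\operatorname*{arg\,min}_{v\in\mathcal V}f(u+v),$$

are therefore well defined. The subgradient inequality gives $\partial L(u)=\partial f(u+v)\cap\mathcal U$ for every $v\in w(u)$.

**Assumption 2.2** There is a symmetric positive definite operator $H$ on $\mathcal U$ such that $L(u)=\frac12\langle Hu,u\rangle+o(\|u\|^2)$.

A $\mathcal U$-Hessian in the sense of Lemaréchal et al. (2000) is an operator $H$ with $g=Hu+o(\|u\|)$ for $g\in\partial L(u)$. This implies the expansion above by integration, and Theorem 3.1 will give the converse. Thus our assumptions are those of (1.1).

**Algorithm 2.1** Given $x^0$, repeat the following for $k=0,1,\dots$, where $u^k$ is the $\mathcal U$-component of $x^k$.

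*$\mathcal V$-step.* Choose $v^k\in w(u^k)$.

*$\mathcal U$-step.* Choose $g^k\in\partial f(u^k+v^k)\cap\mathcal U$ and set $u^{k+1}=u^k-H^{-1}g^k$.

*Update.* Set $x^{k+1}=u^{k+1}+v^k$.

This is Algorithm 4.1 of Huang et al. (2017) with $H=\nabla^2L(0)$ and without the stopping test. A sequence that it can generate is called a *run*. For a run with $0\ne x^k\to0$, put $\ell_k=\log(1/\|x^k\|)$. Its *Q-order* is $\liminf\ell_{k+1}/\ell_k$ and its *R-order* is $\liminf\ell_k^{1/k}$ (Potra 1989). The R-order is at least the Q-order.

### 2.2 Multipliers and the transversality defect

Let the columns of $Q$ be an orthonormal basis of $\ker A(0)$. For small $x$, the spectral projector $\Pi(x)$ of the $r$ largest eigenvalues of $A(x)$ is of class $C^3$. Set

$$Q(x):=\Pi(x)Q\,(Q^\top\Pi(x)Q)^{-1/2},\qquad M(x):=Q(x)^\top A(x)Q(x)\in S_r .$$

Then $M$ is $C^3$, $M(0)=0$, and $f=\lambda_1\circ M$ near $0$. Since $A(0)Q=0$, the derivative $\mathcal A:=DM(0)$ is given by $\mathcal Ax=Q^\top(DA(0)x)Q$. The usual formula for the subdifferential (Overton 1992; Huang et al. 2017, Proposition 3.1) reads

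$$\partial f(x)=\{DM(x)^*Y:\ Y\in\Delta_r,\ YM(x)=f(x)Y\}. \tag{2.2}$$

In particular, $\partial f(0)=\mathcal A^*\Delta_r$, and $\mathcal V$ is the image under $\mathcal A^*$ of the traceless matrices. Hence

$$\delta=\dim\{E\in S_r:\ \mathrm{tr}E=0,\ \mathcal A^*E=0\}. \tag{2.3}$$

The corresponding matrices $QEQ^\top$ form the orthogonal complement of

$$\mathrm{range}\,DA(0)+\{X\in S_n:\ Q^\top XQ\text{ is a multiple of }I\}.$$

So $\delta=0$ is precisely the transversality condition (T) of Huang et al. (2017).

Define the set of multipliers

$$\Lambda:=\{Z\in\Delta_r:\ \mathcal A^*Z=0\}.$$

Linear maps commute with relative interiors (Rockafellar 1970, Theorem 6.6), so Assumption 2.1 says that $\Lambda$ contains a matrix $Z_0\succ0$. It follows that

$$\dim\Lambda=\delta,\qquad \mathcal V=\mathrm{range}\,\mathcal A^*,\qquad \mathcal U=\ker\mathcal A .$$

Finally, for $Z\in S_r$ let $H_Z$ be the symmetric operator on $\mathcal U$ defined by $\langle H_Zu,u'\rangle=\langle Z,D^2M(0)[u,u']\rangle$.

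## 3 Upper estimates for the error

In this section the $O$-terms are uniform over small $u$ and over all choices of minimizers, subgradients and multipliers.

### 3.1 Expansion of the $\mathcal U$-Lagrangian

The first lemma follows the pattern of second-order sensitivity analysis with nonunique multipliers (Bonnans and Shapiro 2000). We need one multiplier that describes both the value and a given subgradient.

**Lemma 3.1** *Suppose that Assumption 2.1 holds. Let $u\in\mathcal U$ be small, $v\in w(u)$ and $g\in\partial L(u)$. Then $v=O(\|u\|^2)$ and*

$$L(u)=\tfrac12\max_{Z\in\Lambda}\langle H_Zu,u\rangle+O(\|u\|^3). \tag{3.1}$$

*Moreover, there is $Z\in\Lambda$ such that*

$$g=H_Zu+O(\|u\|^2),\qquad L(u)=\tfrac12\langle H_Zu,u\rangle+O(\|u\|^3). \tag{3.2}$$

*If $\mathcal V=\{0\}$, this $Z$ can be chosen so that also $ZM(u)=L(u)Z$.*

*Proof* Since $\mathcal Au=0$, we have $L(u)\le f(u)=O(\|u\|^2)$. Then (2.1) gives $v=O(\|u\|^2)$. With $x=u+v$, Taylor's formula yields

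$$\begin{aligned}M(x)&=\mathcal Av+\tfrac12D^2M(0)[u,u]+O(\|u\|^3),\\ DM(x)&=\mathcal A+D^2M(0)[u,\cdot]+O(\|u\|^2).\end{aligned} \tag{3.3}$$

Thus, for every $Z\in\Lambda$,

$$L(u)\ge\langle Z,M(x)\rangle=\tfrac12\langle H_Zu,u\rangle+O(\|u\|^3). \tag{3.4}$$

Write $g=DM(x)^*Y$ as in (2.2). We have $g\in\mathcal U$ and $\mathcal A^*Y\in\mathcal V$. Projecting on these two subspaces and using (3.3), we obtain

$$g=H_Yu+O(\|u\|^2),\qquad \mathcal A^*Y=O(\|u\|).$$

Let $E$ be the traceless matrix of least norm with $\mathcal A^*E=\mathcal A^*Y$. Then $E=O(\|u\|)$. Put

$$\tau:=\frac{\|E\|}{\lambda_{\min}(Z_0)},\qquad Z:=\frac{Y-E+\tau Z_0}{1+\tau}.$$

Then $Z\in\Lambda$ and $Z-Y=O(\|u\|)$, which proves the first part of (3.2). Since $M(x)=O(\|u\|^2)$,

$$L(u)=\langle Y,M(x)\rangle=\langle Z,M(x)\rangle+O(\|u\|^3).$$

Together with (3.4), this proves the second part of (3.2) and also (3.1). If $\mathcal V=\{0\}$, then $E=0$ and $Z=Y$, which gives the last assertion. $\square$

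**Theorem 3.1** *Suppose that Assumptions 2.1 and 2.2 hold, and set $P_Z:=H-H_Z$. Then*

$$\min_{Z\in\Lambda}\langle P_Zu,u\rangle=0\quad\text{for all }u\in\mathcal U. \tag{3.5}$$

*For small $u$ and every $g\in\partial L(u)$, the multiplier $Z$ of (3.2) satisfies*

$$\langle P_Zu,u\rangle=O(\|u\|^3),\qquad Hu-g=P_Zu+O(\|u\|^2). \tag{3.6}$$

*Furthermore, $L(u)=\frac12\langle Hu,u\rangle+O(\|u\|^3)$ and $g=Hu+O(\|u\|^{3/2})$.*

*Proof* Comparing (3.1) with Assumption 2.2 along each ray gives (3.5). Then (3.1) becomes the stated expansion of $L$, and (3.2) becomes (3.6). By (3.5), every $P_Z$ with $Z\in\Lambda$ is positive semidefinite. As $\Lambda$ is compact,

$$\|P_Zu\|^2\le\|P_Z\|\,\langle P_Zu,u\rangle=O(\|u\|^3).$$

The estimate for $g$ now follows from (3.6). $\square$

### 3.2 The order of convergence

**Theorem 3.2** *Suppose that Assumptions 2.1 and 2.2 hold. There are $\varepsilon,C>0$ such that every run with $\|u^0\|\le\varepsilon$ converges to $0$ and satisfies, for all $k$:*

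*(i) $\|x^{k+1}\|\le C\|u^k\|^{3/2}$;*

*(ii) $\|x^{k+1}\|\le C\|u^k\|^2$, if $\nu=0$;*

*(iii) $\|x^{k+2}\|\le C\|u^k\|^3$, if $\nu=1$.*

Since $\|u^k\|\le\|x^k\|$, the same estimates hold with $x^k$ on the right.

*Proof* Replace $A(u+v)$ by $A(H^{-1/2}u+v)$. This maps runs to runs, preserves $d,r,\delta$, and changes norms by bounded factors. So we may assume $H=I$. By Lemma 3.1 and (3.6), one step from $u$ produces

$$u_+=P_Zu+O(\|u\|^2),\qquad x_+=u_++O(\|u\|^2). \tag{3.7}$$

(i) This follows from Theorem 3.1 and (3.7). For small $\varepsilon$ it gives $\|x^{k+1}\|\le\frac12\|u^k\|$, so the run converges.

(ii) If $\nu=0$, then $\delta=0$ or $d=1$. If $\delta=0$, then $\Lambda$ is a point, and $P_Z=0$ by (3.5). If $d=1$, then $\|P_Zu\|\,\|u\|=\langle P_Zu,u\rangle=O(\|u\|^3)$. In both cases (3.7) gives the claim.

(iii) Now either $\delta=1$, or $r=\delta=2$. We first show that one of the following holds.

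(a) There is $P\succeq0$ such that $P_Z=\theta(Z)P$, with $\theta(Z)\ge0$, for all $Z\in\Lambda$.

(b) $\mathcal V=\{0\}$, and there is a linear map $K:\mathcal U\to R^2$ such that $P_Z=K^*ZK$ for all $Z\in\Lambda$ and

$$M(u)=\tfrac12\|u\|^2I-\tfrac12(Ku)(Ku)^\top+O(\|u\|^3).$$

If $\delta=1$, then $\Lambda$ is a segment $[Z_1,Z_2]$. By (3.5), $\mathcal U$ is the union of the subspaces $\ker P_{Z_1}$ and $\ker P_{Z_2}$. So one of them equals $\mathcal U$, and (a) holds.

If $r=\delta=2$, then $\mathcal V=\{0\}$ and $\Lambda=\Delta_2$. Put $S(u):=\|u\|^2I-D^2M(0)[u,u]$, so that $\langle Z,S(u)\rangle=\langle P_Zu,u\rangle$ on $\Lambda$. By (3.5), the least eigenvalue of $S(u)$ is $0$ for every $u$. The entries of $S$ are therefore quadratic forms with

$$S_{11}\ge0,\qquad S_{22}\ge0,\qquad S_{11}S_{22}=S_{12}^2 .$$

Suppose that $S_{11}$ and $S_{22}$ are linearly dependent, say $S_{22}=c^2S_{11}$. After a choice of the sign of $c$, we have $S_{12}=cS_{11}$. Then $S(u)=S_{11}(u)\,qq^\top$ with $q=(1,c)^\top$, and (a) holds.

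Suppose instead that they are independent. If $S_{11}$ were irreducible over the reals, it would divide $S_{12}$, and $S_{22}$ would be a constant multiple of $S_{11}$. So $S_{11}$ is a product of real linear forms. Being nonnegative, it is a square $k_1^2$. Likewise $S_{22}=k_2^2$, and we can choose the signs so that $S_{12}=k_1k_2$. Thus (b) holds with $Ku=(k_1(u),k_2(u))^\top$.

Let $\mathcal W$ be the range of $P$ in case (a) and the range of $K^*$ in case (b). Define the cone

$$\mathcal C:=\{u\in\mathcal U:\ \mathrm{dist}(u,\mathcal W)\le\tfrac12\|u\|\}.$$

We claim that $x_+=O(\|u\|^2)$ for $u\in\mathcal C$. In case (a), $\langle Pu,u\rangle\ge c_0\|u\|^2$ on $\mathcal C$ for some $c_0>0$. So (3.6) gives $\theta(Z)=O(\|u\|)$. In case (b), $\|Ku\|\ge c_0\|u\|$ on $\mathcal C$. The relation $ZM(u)=L(u)Z$ and Theorem 3.1 give $Z(Ku)(Ku)^\top=O(\|u\|^3)$, and hence $ZKu=O(\|u\|^2)$. In both cases $P_Zu=O(\|u\|^2)$, and the claim follows from (3.7).

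Every $P_Z$ has its range in $\mathcal W$. So (3.7) also gives $\mathrm{dist}(u^{k+1},\mathcal W)\le C_1\|u^k\|^2$ for a constant $C_1$. If $\|u^{k+1}\|\le2C_1\|u^k\|^2$, then (i) yields $x^{k+2}=O(\|u^k\|^3)$. Otherwise $u^{k+1}\in\mathcal C$, and the claim and (i) yield $x^{k+2}=O(\|u^{k+1}\|^2)=O(\|u^k\|^3)$. $\square$

## 4 Sharpness of the estimates

We first realize finite maxima as $\mathcal U$-Lagrangians with prescribed multiplicity and defect.

**Lemma 4.1** *Let $r\ge1$ and $0\le\delta\le\frac12r(r+1)-1$ be integers, and put $j=\min\{\delta,r-1\}$. Let $f_0,\dots,f_j$ be polynomials on $R^d$ with $f_i(0)=0$, $\nabla f_i(0)=0$ and $\nabla^2f_i(0)\succ0$. Then there is a $C^\infty$ matrix convex mapping that satisfies Assumption 2.1, has multiplicity $r$, defect $\delta$ and $\mathcal U=R^d$, and for which $L(u)=\max_if_i(u)$ and $0\in w(u)$ for all small $u$.*

*Proof* Multiply the terms of $f_i$ of degree at least three by $\chi(u/\rho)$, where $\chi$ is smooth, has compact support and equals $1$ near $0$. The Hessian of this product is $O(\rho)$ uniformly on $R^d$. For small $\rho$, this makes $f_i$ convex on $R^d$ without changing it near $0$. Put $f_i:=f_j$ for $j<i\le r-1$.

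We choose a subspace $\mathcal T\subset S_r$ of dimension $\frac12r(r+1)-1-\delta$. If $\delta\ge r-1$, take any subspace of this dimension that consists of matrices with zero diagonal. If $\delta<r-1$, take all traceless matrices whose first $\delta$ diagonal entries vanish. Define

$$A(u,v):=\mathrm{diag}(f_0(u),\dots,f_{r-1}(u))+v,\qquad (u,v)\in R^d\times\mathcal T .$$

This mapping is matrix convex and $A(0)=0$. The operator $\mathcal A^*$ is the orthogonal projection onto $\mathcal T$, and it maps $I/r$ to $0$. Hence Assumption 2.1 holds, $\mathcal V=\mathcal T$, and the defect is $\delta$.

For $v\in\mathcal T$, the first $j$ diagonal entries vanish and the others sum to zero. The largest eigenvalue is at least the largest diagonal entry. So $\lambda_1(A(u,v))\ge\max_if_i(u)$, with equality at $v=0$. $\square$

**Theorem 4.1** *Let $d\ge1$, $r\ge1$ and $0\le\delta\le\frac12r(r+1)-1$ be integers. There is a $C^\infty$ matrix convex mapping with these parameters that satisfies Assumptions 2.1 and 2.2 and has runs $0\ne x^k\to0$, starting arbitrarily near $0$, such that:*

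*(i) $\|x^{k+1}\|\asymp\|x^k\|^2$, if $\nu=0$;*

*(ii) $\|x^{2k+1}\|\asymp\|x^{2k}\|^2$ and $\|x^{2k+2}\|\asymp\|x^{2k+1}\|^{3/2}$, if $\nu=1$;*

*(iii) $\|x^{k+1}\|\asymp\|x^k\|^{3/2}$, if $\nu\ge2$.*

*Proof* Denote the first coordinate of $u$ by $a$ and the second, if present, by $b$. We apply Lemma 4.1, repeating a polynomial if necessary, to obtain

$$L(u)=\tfrac12\|u\|^2-\min_iD_i(u),$$

where the polynomials $D_i$ depend only on $a$ and $b$. In each example one $D_i$ is $O(\|u\|^3)$ and the others are nonnegative. So Assumption 2.2 holds with $H=I$. We always choose $v^k=0$ and take the other coordinates of $u$ equal to zero. Then $x^k=u^k$, and the possible successors of $u$ are the convex combinations of the gradients $\nabla D_i(u)$ for which $D_i(u)$ is minimal.

(i) Take $D_0=a^3/3$. The iteration is $a\mapsto a^2$.

(ii) Take
$$D_0=\tfrac14b^2,\qquad D_1=a^3+ab^2+\tfrac14b^4 .$$
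Let $\sigma>0$ be small. We have $D_1<D_0$ at $(0,\sigma)$, and $D_0<D_1$ at $(\sigma^2,\sigma^3)$. Thus
$$(0,\sigma)\mapsto(\sigma^2,\sigma^3)\mapsto(0,\tfrac12\sigma^3),$$
and the pattern repeats.

(iii) Take
$$D_0=\tfrac14(a^3+b^3),\qquad D_1=\tfrac14b^2,\qquad D_2=\tfrac14a^2 .$$
Let $\Gamma$ be the curve $b^2=a^3+b^3$ in a small square $(0,\varepsilon)^2$, and let $\Gamma'$ be its mirror image in the diagonal. On $\Gamma$ we have $b=(1+o(1))a^{3/2}<a$, so $D_0=D_1<D_2$. The successors of $(a,b)\in\Gamma$ are

$$(a_+,b_+)=\left(\tfrac34\theta a^2,\ \tfrac12(1-\theta)b+\tfrac34\theta b^2\right),\qquad 0\le\theta\le1 .$$

Both coordinates are at most $a/2$. The quantity $a_+^2-a_+^3-b_+^3$ is negative at $\theta=0$. It is positive at $\theta=1$, where $b_+<a_+<1/2$. So some $\theta\in(0,1)$ gives $(a_+,b_+)\in\Gamma'$.

For this $\theta$ we have $a_+=O(b_+^{3/2})=O(a^{9/4})$, because $b_+\le b/2$. Hence $\theta=O(a^{1/4})$ and $b_+=(\frac12+o(1))a^{3/2}$. By symmetry, the run can alternate between $\Gamma$ and $\Gamma'$ forever, and $\|x^{k+1}\|/\|x^k\|^{3/2}\to\frac12$. $\square$

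**Corollary 4.1** *Fix $(d,r,\delta)$ as in Theorem 4.1. Consider all problems $(P)$ with these parameters that satisfy Assumptions 2.1 and 2.2, and all their runs with $0\ne x^k\to0$. The least Q-order and the least R-order are those of Table 1.*

*Proof* The three parts of Theorem 3.2 give, respectively,
$$\ell_{k+1}\ge\tfrac32\ell_k-O(1),\qquad \ell_{k+1}\ge2\ell_k-O(1),\qquad \ell_{k+2}\ge3\ell_k-O(1).$$
Since $\ell_k\to\infty$, the orders are at least those in the table. The runs of Theorem 4.1 attain them. $\square$

## 5 Application to matrix inequality problems

Huang et al. (2017, Sect. 5) treat the problem of minimizing $c^\top x$ subject to $\mathcal B(x)\preceq0$ through the exact penalty function

$$f(x)=c^\top x+\mu\max\{0,\lambda_1(\mathcal B(x))\}=\lambda_1\big((c^\top x)I+\mu\,\mathrm{diag}(0,\mathcal B(x))\big). \tag{5.1}$$

Positive defect is unavoidable here when the constraint is active. Indeed, let $q$ be a unit null vector of $\mathcal B(\bar x)$. The matrix $\left(\begin{smallmatrix}0&q^\top\\ q&0\end{smallmatrix}\right)$ has the form $QEQ^\top$ with $\mathrm{tr}E=0$, and it is orthogonal to all block diagonal matrices. So $\delta\ge1$ by (2.3).

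We now show that the order $3/2$ can occur from almost every nearby starting point for (5.1), even when $\mathcal B$ is affine.

### 5.1 Prescribing the $\mathcal U$-Lagrangian

**Definition 5.1** A function $F$ defined near $0\in R^d$, with $F(u)=O(\|u\|^2)$, is *admissible* if there is an affine mapping $N(u,y,s)$ into the symmetric matrices, with $y$ a vector and $s$ a scalar, such that:

1. $N(0,y^\circ,s^\circ)\succ0$ for some $(y^\circ,s^\circ)$;
2. for small $u$, $F(u)=\min_{y,s}\{s: N(u,y,s)\succeq0\}$, and the minimum is attained with some $y(u)=O(\|u\|^2)$.

The representations in the next lemma are standard (Ben-Tal and Nemirovski 2001; Lasserre 2009). We give them in order to check the size of $y(u)$.

**Lemma 5.1** *Admissibility is preserved by finite sums, finite maxima and composition with linear maps. The following functions are admissible:*

*(i) $\psi(\tau)=c_2\tau^2+c_3\tau^3+c_4\tau^4$, where $c_2>0$;*

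*(ii) $\frac12\|u\|_p^2=\frac12(|a|^p+|b|^p)^{2/p}$, where $u=(a,b)$ and $p>2$ is rational.*

*Proof* Composition with a linear map is immediate. Given representations with scalar variables $s_1$ and $s_2$, include these variables in $y$. Then add $s\ge s_1+s_2$ for the sum, or $s\ge s_1$ and $s\ge s_2$ for the maximum.

(i) Choose $h>0$ such that $\psi$ is convex on $[-h,h]$. Put $y_0=1$ and $y_1=\tau$. With the variables $y_2,y_3,y_4$, impose

$$(y_{i+j})_{i,j=0}^2\succeq0,\qquad (h^2y_{i+j}-y_{i+j+2})_{i,j=0}^1\succeq0,\qquad s\ge\sum_{l=2}^4c_ly_l .$$

At $\tau=0$, the moments of the uniform distribution on $[-h,h]$ and a large $s$ are strictly feasible. For $|\tau|\le h$, the choice $y_l=\tau^l$, $s=\psi(\tau)$ is feasible and has the required size.

It remains to show that feasibility implies $s\ge\psi(\tau)$. By the Markov–Lukács theorem, a polynomial in $\xi$ of degree at most four that is nonnegative on $[-h,h]$ equals $\sigma_0+(h^2-\xi^2)\sigma_1$, where $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most four and two. So the linear functional $\xi^l\mapsto y_l$ is nonnegative on such polynomials. Applying it to $\psi(\xi)-\psi(\tau)-\psi'(\tau)(\xi-\tau)$ gives $s\ge\psi(\tau)$.

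(ii) Write $2/p=i/j$ with integers $0<i<j$. Put $\alpha_0=\beta_0=2s$, and introduce variables $\alpha_1,\dots,\alpha_j$ and $\beta_1,\dots,\beta_j$. Impose

$$\begin{pmatrix}\alpha_{l-1}&\alpha_l\\ \alpha_l&\alpha_{l+1}\end{pmatrix}\succeq0\quad(0<l<j),\qquad \begin{pmatrix}1&a\\ a&\alpha_i\end{pmatrix}\succeq0 .$$

Impose the same conditions on $(\beta,b)$, and add $\alpha_j+\beta_j\le2s$.

If $\alpha_i>0$, then all $\alpha_l$ are positive and $\log\alpha_l$ is convex in $l$. So in every case $a^2\le\alpha_i\le(2s)^{1-2/p}\alpha_j^{2/p}$. Raise this to the power $p/2$ and add the corresponding inequality for $b$. The result is $\|u\|_p^2\le2s$.

For $u\ne0$, equality is attained with $\alpha_l=\|u\|_p^2(|a|/\|u\|_p)^{pl/j}$ and the analogous $\beta_l$. These values are $O(\|u\|^2)$. For $u=0$, take all variables equal to zero. Finally, $\alpha_l=\beta_l=2^{(j-l)^2}$ for $0\le l\le j$ is strictly feasible at $u=0$. $\square$

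**Proposition 5.1** *Let $F$ be admissible, with $F(u)\ge c_0\|u\|^2$ near $0$ for some $c_0>0$. Then there are a vector $c$ and an affine mapping $\mathcal B$, negative definite at some point, with the following property. For all large $\mu$, the function (5.1) satisfies $f(0)=0$ and Assumption 2.1, with $\mathcal U=R^d$ and $L=F$ near $0$.*

*Proof* Since $s^\circ$ can be decreased without losing feasibility, $s^\circ>F(0)=0$. So we can choose $C>0$ such that $\|y^\circ\|<Cs^\circ$ and $\|y(u)\|\le CF(u)$ for small $u$.

Let $x=(u,y,s)$ and $c^\top x=s$. Let $\mathcal B(x)$ be block diagonal, with the block $-N(u,y,s)$ and the scalar blocks $\pm y_l-Cs$. There is $\rho>0$ such that $\mathcal B(u,y^\circ,s^\circ)\preceq-\rho I$ for all small $u$. Take $\mu\ge1+s^\circ/\rho$.

Fix a small $u$ and any $(y,s)$, and put $e=\max\{0,\lambda_1(\mathcal B(x))\}$. The point

$$\frac{\rho}{\rho+e}(u,y,s)+\frac e{\rho+e}(u,y^\circ,s^\circ)$$

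satisfies $\mathcal B\preceq0$. Hence $\rho s+es^\circ\ge(\rho+e)F(u)\ge\rho F(u)$, and therefore

$$f(x)=s+\mu e\ge F(u)+e. \tag{5.2}$$

Also $f(u,y(u),F(u))=F(u)$. Thus $\min_{y,s}f(u,y,s)=F(u)$ and $f(0)=0$.

By (5.2), $0\le e\le f(x)$, and so $-\mu f(x)\le s\le f(x)$. Moreover, $|y_l|\le Cs+e\le(C+1)f(x)$. Consequently $f(x)\ge\eta\|(y,s)\|$ near $0$ for some $\eta>0$. As $f$ is convex, $\partial f(0)$ contains a ball of the $(y,s)$-space centered at $0$.

On the other hand, $f$ is Lipschitz, so
$$f(u,0,0)\le F(u)+O(\|y(u)\|+F(u))=O(\|u\|^2).$$
Every subgradient at $0$ therefore has zero $u$-component. Hence $\mathcal V$ is the $(y,s)$-space, and Assumption 2.1 holds. $\square$

### 5.2 Slow convergence from almost every starting point

**Theorem 5.1** *Let $\kappa\in[3/2,2]$ be rational. There is a function (5.1), with $\mathcal B$ affine and strictly feasible, that satisfies Assumptions 2.1 and 2.2 with $d=2$ and has the following property. For almost every $x^0$ in a neighborhood of $0$, the sequence $(u^k)$ is uniquely determined, and every run from $x^0$ satisfies*

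$$\log(1/\|x^k\|)=\gamma\kappa^k+O(k) \tag{5.3}$$

*for some $\gamma=\gamma(x^0)>0$. In particular, its Q-order and R-order both equal $\kappa$.*

*Proof* The $\mathcal U$-Lagrangian will be the maximum of three functions. One of them produces the order $\kappa$ in two thin regions along the coordinate axes. The other two steer almost every run into these regions.

*Step 1: the problem.* Let $p=\kappa+1\in[5/2,3]$ and $u=(a,b)$. Define

$$\begin{aligned}
D_0&=(a+b)^3,\\
D_1&=\tfrac18(a-b)^2+\tfrac13a^3+\tfrac14b^4,\\
D_2&=\tfrac12\big(\|u\|^2-\|u\|_p^2\big),
\end{aligned}$$

and put $F_i=\frac12\|u\|^2-D_i$ and $F=\max_iF_i$. Then $F_2=\frac12\|u\|_p^2$ and

$$\begin{aligned}
F_0&=\tfrac14(a-b)^2+\left[\tfrac14(a+b)^2-(a+b)^3\right],\\
F_1&=\tfrac18(a+b)^2+\left[\tfrac14a^2-\tfrac13a^3\right]+\left[\tfrac14b^2-\tfrac14b^4\right].
\end{aligned}$$

So $F$ is admissible by Lemma 5.1. Since $D_2\ge0$ and $D_1\ge a^3/3$, we have $\min_iD_i=O(\|u\|^3)$. Proposition 5.1 now gives a function (5.1) with $L=F$ near $0$. Both assumptions hold, with $H=I$.

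We work in a small open disc $\mathbb D$ centered at $0$, on which $L=F$. By Theorem 3.2(i), the iterates $u^k$ do not leave it. The terms $o(1)$ below tend to zero with the radius of $\mathbb D$. Call $i$ *active* at $u$ if $D_i(u)$ is minimal. If only $i$ is active, the next iterate is $T_i(u):=\nabla D_i(u)$, where

$$\begin{aligned}
T_0(u)&=3(a+b)^2\,(1,1),\\
T_1(u)&=\tfrac14(a-b)\,(1,-1)+(a^2,b^3),\\
T_2(u)&=\Big(a\big[1-(|a|/\|u\|_p)^{p-2}\big],\ b\big[1-(|b|/\|u\|_p)^{p-2}\big]\Big).
\end{aligned}$$

*Step 2: an invariant region.* For $u\ne0$, put $t=\max\{|a|,|b|\}$, $z=\min\{|a|,|b|\}$ and $\varphi=z/t$. From $1\le(1+\varphi^p)^{2/p}\le1+\frac45\varphi^{5/2}$ we get

$$\tfrac1{10}z^2\le\tfrac12z^2\left(1-\tfrac45\varphi^{1/2}\right)\le D_2\le\tfrac12z^2. \tag{5.4}$$

We record three facts.

(a) *If $2$ is active, then $z^2\le3t^3$.* Indeed, $z^2/10\le D_0\le8t^3$ gives $\varphi=o(1)$. Then (5.4) and $D_0\le t^3(1+\varphi)^3$ give $z^2\le(2+o(1))t^3$.

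(b) *If $z^2\le3t^3$, then $1$ is not active.* Indeed, $D_1=(\frac18+o(1))t^2>D_0$.

(c) *If $0<z^2\le3t^3$, then $T_2$ preserves the sign of each coordinate and makes the coordinate of smaller modulus the larger one. The new quantities satisfy*

$$t_+=(1+o(1))\,t\varphi,\qquad \varphi_+=\left(\tfrac{p-2}p+o(1)\right)\varphi^\kappa,\qquad 0<z_+^2\le t_+^3. \tag{5.5}$$

To see this, note that $\varphi=o(1)$. The coordinate of modulus $z$ is multiplied by $1+o(1)$. The coordinate of modulus $t$ is multiplied by

$$1-(1+\varphi^p)^{-(p-2)/p}=\left(\tfrac{p-2}p+o(1)\right)\varphi^p .$$

This proves everything except the last inequality in (5.5). Since $5/2\le p\le3$ and $\varphi^2\le3t$,

$$\frac{z_+^2}{t_+^3}=\left(\tfrac{p-2}p+o(1)\right)^2\frac{\varphi^{2p-3}}t\le\left(\tfrac19+o(1)\right)\frac{\varphi^2}t<1 .$$

Now define
$$\Omega:=\{u\in\mathbb D:\ a>0,\ b>0,\ z^2\le t^3\}.$$
On $\Omega$ we have $D_2\le t^3/2<D_0$. By (b), only $2$ is active there. By (c), $T_2(\Omega)\subset\Omega$.

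*Step 3: entering $\Omega$.* Suppose first that only $0$ is active at an iterate and that $a+b\ne0$. The next iterate is $(\sigma,\sigma)$ with $\sigma>0$. At this point

$$D_0=8\sigma^3,\qquad D_1=\tfrac13\sigma^3+\tfrac14\sigma^4,\qquad D_2\ge\tfrac1{10}\sigma^2 .$$

So only $1$ is active, and the following iterate is $(\sigma^2,\sigma^3)\in\Omega$.

Suppose next that only $2$ is active and that $ab\ne0$. Then $D_0>D_2\ge0$, so $a+b>0$. If both coordinates are positive, the next iterate lies in $\Omega$ by (a) and (c). Otherwise the coordinate of smaller modulus is negative. By (a) and (c), the next iterate then has $a_++b_+<0$ and $z_+^2\le t_+^3$. There $D_0<0\le D_2$, and $1$ is not active by (b). So the first case applies to that iterate.

*Step 4: the exceptional set.* Let $\mathcal E$ be the set where $ab(a+b)=0$ or two of the $D_i$ coincide. On each open quadrant the differences $D_i-D_j$ are analytic and not identically zero. Hence $\mathcal E$ is a null set. The Jacobian determinant of $T_1$ is a nonzero polynomial, so preimages of null sets under $T_1$ are null. Thus $\bigcup_{k\ge0}T_1^{-k}(\mathcal E)$ is null.

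Let $\mathcal S$ be the Borel set of points of $\mathbb D$ from which only $1$ is active at every iterate. We show that $\mathcal S$ is null by the usual invariant cone argument. Write $T_1=\frac12J+G$, where $J$ is the orthogonal projector onto the line through $(1,-1)$ and $G(u)=(a^2,b^3)$. We may assume that $G$ has Lipschitz constant at most $1/8$ on $\mathbb D$.

Let $e^k$ be the difference of the $k$th iterates of two points of $\mathcal S$. If $\|(I-J)e^k\|\le\|Je^k\|$, then $\|e^k\|\le2\|Je^k\|$, and so

$$\|Je^{k+1}\|\ge\tfrac12\|Je^k\|-\tfrac18\|e^k\|\ge\tfrac14\|Je^k\|\ge\|(I-J)e^{k+1}\|.$$

If $e^0$ is parallel to $(1,-1)$, induction gives $\|e^k\|\ge4^{-k}\|e^0\|$. Both sequences tend to $0$ superlinearly by Theorem 3.2, so $e^0=0$. Thus $\mathcal S$ meets each line of direction $(1,-1)$ at most once. By Fubini's theorem it is null.

Take $u^0\in\mathbb D$ outside $\mathcal S\cup\bigcup_kT_1^{-k}(\mathcal E)$. This excludes only a null set of points $x^0$. There is a first $k$ at which $1$ is not the only active index, and $u^k=T_1^k(u^0)\notin\mathcal E$. One of the two cases of Step 3 applies. So the sequence $(u^k)$ is uniquely determined and eventually stays in $\Omega$.

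*Step 5: the order.* For the iterates in $\Omega$, put $\Phi_k=\log(1/\varphi_k)$ and $\tau_k=\log(1/t_k)$. By (5.5),

$$\Phi_{k+1}=\kappa\Phi_k+O(1),\qquad \tau_{k+1}=\tau_k+\Phi_k+O(1).$$

Dividing the first relation by $\kappa^{k+1}$ and summing gives $\Phi_k=\gamma_0\kappa^k+O(1)$ for some $\gamma_0$. Since $\varphi_k^2\le t_k\to0$, we have $\gamma_0>0$. The second relation then gives $\tau_k=\gamma\kappa^k+O(k)$ with $\gamma=\gamma_0/(\kappa-1)$. Finally, for every choice of $v^k$, Lemma 3.1 gives

$$t_{k+1}\le\|x^{k+1}\|=O(t_{k+1}+t_k^2).$$

As $\kappa\le2$, this proves (5.3). $\square$

### 5.3 Evaluating the Hessian at the current iterate

One might try to recover the quadratic order by replacing the $\mathcal U$-step with

$$u^{k+1}=u^k-\nabla^2L(u^k)^{-1}\nabla L(u^k) \tag{5.6}$$

wherever this is defined. Assumptions 2.1 and 2.2 do not justify this change.

**Theorem 5.2** *There is a function (5.1), with $\mathcal B$ affine and strictly feasible, that satisfies Assumptions 2.1 and 2.2 and has the following property. From almost every $u^0$ near $0$, the iteration (5.6) reaches a point of norm greater than $1/4$ in at most two steps. At the points from which these steps are taken, $L$ is analytic with positive definite Hessian.*

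*Proof* Let $F=\max\{F_0,F_1\}$, where

$$F_0=\tfrac12(a^2+b^2)-a^3,\qquad F_1=a^2\chi(a,b),\qquad \chi=\frac1{2(1+4a+b-b^2)} .$$

The function $F_0$ is admissible by Lemma 5.1. For $F_1$, use the constraints

$$\begin{pmatrix}2s&a\\ a&1+4a+b-y\end{pmatrix}\succeq0,\qquad \begin{pmatrix}1&b\\ b&y\end{pmatrix}\succeq0 .$$

The least $s$ is $F_1(u)$, attained at $y=b^2$, and $(y,s)=(\frac12,1)$ is strictly feasible at $u=0$. Moreover,

$$F-\tfrac12\|u\|^2=\max\{-a^3,\ -\tfrac12b^2+O(\|u\|^3)\}=O(\|u\|^3).$$

So Proposition 5.1 gives a problem with $L=F$ near $0$ and $H=I$. We discard the null set where $a=0$ or $F_0=F_1$.

Suppose that $F_1>F_0$ at a small point $u$ with $a\ne0$. Write the Newton step as $(a\xi,\zeta)$. Divide the first Newton equation by $a$ and the second by $a^2$. At the origin $\chi=\frac12$, $\chi_b=-\frac12$ and $\chi_{bb}=2$, so the equations become

$$\left[\begin{pmatrix}1&-1\\ -1&2\end{pmatrix}+O(\|u\|)\right]\begin{pmatrix}\xi\\ \zeta\end{pmatrix}=\begin{pmatrix}-1\\ 1/2\end{pmatrix}+O(\|u\|).$$

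The matrix in brackets equals $\mathrm{diag}(1,1/a)\,\nabla^2F_1(u)\,\mathrm{diag}(1,1/a)$, so $\nabla^2F_1(u)\succ0$. The solution is $(\xi,\zeta)=(-\frac32,-\frac12)+O(\|u\|)$. Hence the next iterate is $(0,-\frac12)+O(\|u\|)$.

Suppose instead that $F_0>F_1$ and $a\ne0$. The Hessian is $\mathrm{diag}(1-6a,1)$, and the next iterate is $(a_+,0)$ with $a_+=-3a^2/(1-6a)<0$. There $F_1-F_0=-a_+^3+O(a_+^4)>0$, so the previous case applies. $\square$

## 6 Conclusions

Under the two hypotheses that give superlinear convergence, the space decomposition algorithm for $(P)$ has local order at least $3/2$, and this exponent cannot be raised. Table 1 gives the exact worst-case orders for every dimension of $\mathcal U$, multiplicity and transversality defect. The order $3/2$ occurs from almost every nearby starting point for the exact penalty function of a linear matrix inequality problem. Evaluating the Hessian at the current iterate is not a general remedy.

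Two questions remain open. The $\mathcal U$-Lagrangians in our slow examples have kinks arbitrarily near the solution, and we have not determined the worst case when $L$ is of class $C^2$. We have also made no attempt to find the least matrix size for which Theorem 5.1 holds.
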